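\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem*{theorem*}{Theorem}
\newtheorem*{lemma*}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem*{assumption*}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\ES}{\mathbb{E}_S}

\title{Embedding Principle: a proof by moving one parameter at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the Embedding Principle of Zhang, Li, Zhang, Luo and Xu, which says that every critical point of a deep neural network (NN) gives a critical point of every wider NN with the same output function. We pad the NN with disconnected neurons and observe that changing any one parameter of the padded NN either does nothing to its output or has exactly the effect of changing one parameter of the original NN. The principle follows at once, for every depth, data set, loss and activation. The proof uses no formula for the gradient and no induction on the added neurons, and it assumes no smoothness of the activation or the loss. By a separate short argument, we also recover the result that all general compatible embeddings, including all compositions of null and splitting embeddings, are critical embeddings.
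\end{abstract}

\section{Introduction}
Gradient training of a neural network (NN) slows down near critical points of the loss, so the functions represented at these points matter for what the NN learns. In experiments, a wide NN with small initialization often pauses at a function that a much narrower NN would learn \citep{zhang2021,zhang2022}. A structural explanation is the main theorem of \citet{zhang2022}, which can be put informally as follows.
\begin{center}
\emph{\textbf{Embedding Principle}: a function represented at a critical point of an NN\\ is represented at a critical point of every wider NN.}
\end{center}

The proofs known to us have two stages. They first check that a map from narrow to wide parameters preserves the output. They then differentiate both NNs and compare the gradients block by block. Yet the conclusion does not depend on the data, the loss or the activation that appear in these gradients. In this work, we ask whether the second stage is needed.

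It is not. A partial derivative is determined by the values of a function on one coordinate line. So we check that the output is preserved along each coordinate line through the embedded point, instead of at that point alone. If the new neurons are disconnected, this takes no calculation. To carry information from the input to the output, a new neuron needs both an incoming and an outgoing connection, and one parameter supplies at most one of them. An incoming connection alone has no effect. An outgoing connection alone shifts a bias, which the narrow NN can also do.

In summary, we obtain the following.\\
(i) An exact identity between output functions along coordinate lines (Lemma~\ref{lem:line}), which gives the Embedding Principle in its full form (Theorem~\ref{thm:ep}). The proofs of these two statements are the whole argument.\\
(ii) As a by-product, the principle holds without smoothness assumptions, and it also holds for coordinatewise minima (Section~\ref{sec:compare}).\\
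(iii) For the larger class of general compatible embeddings, a short proof of criticality from three matrix identities (Theorem~\ref{thm:gce}). This is a supplement and is not used in (i).

\section{Related works}
The embedding of critical points goes back to \citet{fukumizu2000}, who considered one hidden layer and either split a neuron or added an inactive one. Splitting was extended to deep NNs by \citet{petzka2018} and \citet{fukumizu2019}. The latter make a linear change of parameters around the split neuron and compute the derivatives in the new coordinates. \citet{simsek2021} count the resulting critical subspaces. \citet{zhang2021} formulate the Embedding Principle, and \citet{zhang2022} prove the version treated here by following the features and the backpropagated errors through every layer.

Among later treatments, the most direct one we know for deep NNs is Theorem~1 and Corollary~2 of \citet{saxe2026}, which also cover convolution and attention. They add one unit, verify that the output is unchanged, show that each gradient is proportional to a gradient of the narrow NN, and iterate. Gradients under splitting are also compared by \citet{ding2026} for two-layer NNs and by \citet{sareen2026} for deep NNs. \citet{wu2025} study a different, directional notion of stationarity for shallow ReLU-like NNs.

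None of the embeddings in this work is new. It is also well known that a constant neuron acts as a bias \citep{sussmann1992,fukumizu2000,zhang2022}. Our contribution is to apply this fact along whole coordinate lines, where it replaces the gradient computation. We have not seen this argument elsewhere.

Section~\ref{sec:gce} is closer to earlier work. \citet[Sections 3.3 and 5.1]{sareen2026} describe splitting by duplication matrices and their left inverses, and obtain a linear relation between the two gradients. We use the same device, allowing also null neurons and the general coefficients of \citet{zhang2022}. Related conditions on block row and column sums appear in \citet{joudaki2026} and \citet{ma2026}.

\section{Preliminary}
\subsection{Deep neural networks}
Write $[k]=\{1,\dots,k\}$. A fully-connected NN with $L\ge2$ layers and widths $m_0,\dots,m_L$ has parameters $\theta=(W^{[l]},b^{[l]})_{l\in[L]}$, where $W^{[l]}\in\R^{m_l\times m_{l-1}}$ and $b^{[l]}\in\R^{m_l}$. We regard $\theta$ as a vector in $\R^M$. For an activation $\sigma:\R\to\R$, applied entrywise, and an input $x$, the pre-activations $p^{[l]}$ and the features $f^{[l]}$ are
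\begin{equation}\label{eq:net}
f^{[0]}=x,\qquad p^{[l]}=W^{[l]}f^{[l-1]}+b^{[l]}\quad(l\in[L]),\qquad f^{[l]}=\sigma(p^{[l]})\quad(l\in[L-1]).
\end{equation}
The output function is $f_\theta(x)=p^{[L]}$.

\subsection{Loss function}
Given data $S$ and a loss $\ell$, the risk is
\[
R_S(\theta)=\ES\,\ell(f_\theta(x),y),
\]
where $\ES$ is the average over $(x,y)\in S$, or an expectation if $S$ is infinite. A point $\theta$ is \emph{critical} if $\nabla R_S(\theta)=0$, that is, if all partial derivatives of $R_S$ exist and vanish at $\theta$. Its output $f_\theta$ is then called a \emph{critical function}.

\subsection{Assumptions and conventions of notations}
We compare a narrow NN with widths $m_l$ and a wide NN with widths $m'_l\ge m_l$, where $m'_0=m_0$ and $m'_L=m_L$. The latter is \emph{$K$-neuron wider}, with $K=\sum_l(m'_l-m_l)$, and its parameter space is $\R^{M'}$. The symbols $f_\theta$ and $R_S(\theta)$ serve for both NNs.

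\begin{assumption*}
The two NNs share the same $S$, $\ell$ and $\sigma$, and the expectations that we write exist. Nothing else is assumed in Section~\ref{sec:ep}.
\end{assumption*}

\section{Embedding Principle}\label{sec:ep}
In this section, we recall the embeddings of \citet{zhang2022}, prove the identity along coordinate lines, and deduce the Embedding Principle. We then compare the argument with the earlier ones.

\begin{definition}[Critical embedding]
An injective affine map $\T:\R^M\to\R^{M'}$ is a \emph{critical embedding} if it preserves\\
(i) the output: $f_{\T(\theta)}=f_\theta$ for all $\theta$;\\
(ii) the representation: in each layer, the features and the constant function span the same space of functions of $x$ at $\theta$ and at $\T(\theta)$;\\
(iii) criticality: for all $S$ and $\ell$, if $\theta$ is critical, then so is $\T(\theta)$.
\end{definition}

\subsection{One-step embeddings and padding}
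\begin{definition}[One-step and composition embeddings]
Let $\lambda\in\R$. A \emph{one-step null embedding} appends to a hidden layer a neuron with bias $\lambda$ and with zero incoming and outgoing weights. A \emph{one-step splitting embedding} appends a copy of a hidden neuron, with the same incoming weights and bias, and divides the outgoing weights between the original and the copy in the proportions $1-\lambda$ and $\lambda$. A \emph{$K$-step composition embedding} is a composition of $K$ such maps. We call it a \emph{padding} if all $K$ steps are null embeddings.
\end{definition}

Any wider NN can be reached by a padding. Call the appended neurons \emph{new} and all others, including the inputs and outputs, \emph{old}. After padding, the parameters of the narrow NN keep their values, every weight into or out of a new neuron is zero, and each new neuron $j$ has a fixed bias $a_j$, for example $a_j=0$.

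\begin{lemma}[Coordinate lines]\label{lem:line}
Let $\T$ be a padding. For every coordinate vector $e'$ of $\R^{M'}$, there are a coordinate vector $e$ of $\R^M$ and a number $c$ such that
\begin{equation}\label{eq:line}
f_{\T(\theta)+te'}=f_{\theta+cte}\qquad\text{for all }\theta\in\R^M,\ t\in\R.
\end{equation}
\end{lemma}

\begin{proof}
While all weights from new neurons to old neurons are zero, the old neurons form the narrow NN by themselves and produce its output. This settles the first two of the three possibilities for the parameter moved by $e'$.

(i) It is a parameter of the narrow NN. Let $e$ move the same parameter, and take $c=1$.

(ii) It is the bias or an incoming weight of a new neuron. Take $c=0$ and any $e$.

(iii) It is the weight from a new neuron $j$ to an old neuron $i$. The incoming weights of $j$ are still zero, so $j$ outputs the constant $\sigma(a_j)$, and the move just adds $t\sigma(a_j)$ to the pre-activation of $i$. Let $e$ move the bias of $i$, and take $c=\sigma(a_j)$.
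\end{proof}

\subsection{Proof of the Embedding Principle}
\begin{theorem}[Embedding Principle]\label{thm:ep}
For every NN and every $K$-neuron wider NN, there is a $K$-step composition embedding $\T$ with the following property. Whatever the data $S$, the loss $\ell$ and the activation $\sigma$, if $\theta$ is a critical point of the narrow NN, then $\T(\theta)$ is a critical point of the wide NN and $f_{\T(\theta)}=f_\theta$.
\end{theorem}

\begin{proof}
Let $\T$ be any padding. Setting $t=0$ in \eqref{eq:line} gives $f_{\T(\theta)}=f_\theta$. The risk depends only on the output function, so \eqref{eq:line} also gives, for every coordinate vector $e'$,
\begin{equation}\label{eq:risk}
R_S(\T(\theta)+te')=R_S(\theta+cte).
\end{equation}
If $\theta$ is critical, the right side has derivative zero at $t=0$. Hence every partial derivative of $R_S$ at $\T(\theta)$ exists and is zero.
\end{proof}

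\begin{corollary}[Critical functions and critical subspaces]
Every critical function of an NN is a critical function of every $K$-neuron wider NN, where it is attained on a $K$-dimensional affine subspace of critical points. Every padding is a critical embedding, for every activation.
\end{corollary}

\begin{proof}
The $K$ biases $a_j$ were arbitrary, which gives the subspace. A padding appends constant coordinates to $\theta$, so it is injective and affine. It keeps the old features and adds only constant ones, so it preserves the representation.
\end{proof}

\begin{remark}[Activations with kinks]\label{rem:kink}
\citet{zhang2022} allow weakly differentiable activations such as ReLU. At a kink, one may then understand the gradient formally: fix functions $\sigma^{(1)}$ and $\nabla\ell$ to serve as derivatives and apply the chain rule. Lemma~\ref{lem:line} covers this convention too. Adjoin to $\R$ an element $\varepsilon$ with $\varepsilon^2=0$, and set
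\[
\sigma(p+q\varepsilon)=\sigma(p)+\sigma^{(1)}(p)q\,\varepsilon,\qquad
\ell(u+v\varepsilon,y)=\ell(u,y)+\nabla\ell(u,y)^{\top}v\,\varepsilon .
\]
The formal partial derivative along $e$ is then the coefficient of $\varepsilon$ in $R_S(\theta+\varepsilon e)$. This is the usual description of automatic differentiation by dual numbers \citep{baydin2018}. The proof of Lemma~\ref{lem:line} uses only the ring operations and the fact that $\sigma$ is a function, so \eqref{eq:risk} holds with $t=\varepsilon$. Comparing coefficients of $\varepsilon$ proves Theorem~\ref{thm:ep} for formal gradients.
\end{remark}

\subsection{Comparison with earlier proofs}\label{sec:compare}
Even for null embeddings alone, the route of \citet{zhang2022} sets up backpropagation, determines the features, feature gradients and error vectors of the wide NN, checks each block of the gradient, and inducts on $K$. \citet{saxe2026} shorten this by isolating one layer, but keep the output check, the gradient comparison and the induction. Above, only the output check remains, and it handles all the new neurons together.

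The identity \eqref{eq:line} also says more than a relation between gradients. It applies to every objective that depends only on $f_\theta$, such as a loss involving derivatives in $x$. Since it holds for all $t$, a point where no change of a single parameter lowers the risk is mapped to another such point. This remains meaningful for threshold neurons and the $0$--$1$ loss, where gradients carry no information. The same conclusion does not follow for local minima, because changing two parameters together can connect a new neuron on both sides.

\section{General compatible critical embedding}\label{sec:gce}
The proof of the Embedding Principle is complete. \citet{zhang2022} show in addition that a much larger class of embeddings is critical. In this section, we recover that result as well.

Here we need derivatives. For a direction $\delta=(U^{[l]},u^{[l]})_{l\in[L]}$ in parameter space, differentiating \eqref{eq:net} gives
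\begin{equation}\label{eq:dot}
\dot f^{[0]}=0,\qquad
\dot p^{[l]}=W^{[l]}\dot f^{[l-1]}+U^{[l]}f^{[l-1]}+u^{[l]},\qquad
\dot f^{[l]}_i=\sigma^{(1)}(p^{[l]}_i)\,\dot p^{[l]}_i,
\end{equation}
and
\begin{equation}\label{eq:grad}
\nabla R_S(\theta)^{\top}\delta=\ES\,\nabla\ell(f_\theta(x),y)^{\top}\dot p^{[L]}.
\end{equation}
Like \citet{zhang2022}, we now take the gradient to be given by the chain rule, that is, by \eqref{eq:grad}. It is the true gradient if $\sigma$ and $\ell$ are differentiable and differentiation commutes with $\ES$. At kinks, it is the formal gradient of Remark~\ref{rem:kink}. A tilde marks quantities of the wide NN.

\begin{definition}[General compatible embedding]\label{def:gce}
Fix $\sigma$. For $0\le l\le L$, let $\I_l:[m'_l]\to[m_l]\cup\{0\}$ be a map whose image contains $[m_l]$, with $\I_0$ and $\I_L$ the identity. Neuron $i$ of layer $l$ is \emph{null} if $\I_l(i)=0$ and \emph{effective} otherwise. Given real coefficients $\alpha^{[l]}_{ij}$ and $\gamma^{[l]}_i$, define $\T(\theta)$ by
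\[
\tilde W^{[l]}_{ij}=\alpha^{[l]}_{ij}\,W^{[l]}_{\I_l(i),\I_{l-1}(j)},\qquad
\tilde b^{[l]}_i=\gamma^{[l]}_i+b^{[l]}_{\I_l(i)},
\]
where an entry of $W^{[l]}$ with a zero index is read as $1$, and $b^{[l]}_0$ as $0$. The map $\T$ is a \emph{general compatible embedding} if there are vectors $\beta^{[l]},a^{[l]}\in\R^{m'_l}$, with $\beta^{[l]}$ zero on null neurons, $a^{[l]}$ zero on effective neurons and $\beta^{[L]}=(1,\dots,1)$, such that for all $l\in[L]$,
\begin{align}
\sum_{j:\,\I_{l-1}(j)=s}\alpha^{[l]}_{ij}&=\mathbf 1\{\I_l(i)\ne0\}
&&(i\in[m'_l],\ s\in[m_{l-1}]),\tag{C1}\label{c1}\\
\sum_{j:\,\I_{l-1}(j)=0}\alpha^{[l]}_{ij}\,\sigma(a^{[l-1]}_j)+\gamma^{[l]}_i&=a^{[l]}_i
&&(i\in[m'_l]),\tag{C2}\label{c2}\\
\sum_{i:\,\I_l(i)=k}\beta^{[l]}_i\alpha^{[l]}_{ij}&=\beta^{[l-1]}_j
&&(k\in[m_l],\ j\in[m'_{l-1}]).\tag{C3}\label{c3}
\end{align}
\end{definition}

These are the forward, bias and backward conditions of \citet{zhang2022}. They also ask that $\gamma^{[l]}$ vanish on effective neurons, which we do not need.

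Let $E_l\in\R^{m'_l\times m_l}$ be the matrix that copies neurons and $P_l\in\R^{m_l\times m'_l}$ the matrix that sums the copies with weights $\beta^{[l]}$. Let $n^{[l]}\in\R^{m'_l}$ record the constant features:
\[
(E_l)_{is}=\mathbf 1\{\I_l(i)=s\},\qquad
P_l=E_l^{\top}\operatorname{diag}(\beta^{[l]}),\qquad
n^{[l]}_i=\mathbf 1\{\I_l(i)=0\}\,\sigma(a^{[l]}_i).
\]
The three conditions then take the following form.

\begin{lemma}\label{lem:matrix}
For a general compatible embedding, every $\theta$ and every $l\in[L]$,
\begin{equation}\label{eq:matrix}
\tilde W^{[l]}E_{l-1}=E_lW^{[l]},\qquad
\tilde W^{[l]}n^{[l-1]}+\tilde b^{[l]}=E_lb^{[l]}+a^{[l]},\qquad
P_l\tilde W^{[l]}=W^{[l]}P_{l-1}.
\end{equation}
\end{lemma}

The first two identities let $E_l$ carry the features of the narrow NN to the wide NN. The third lets $P_l$ carry perturbations of the wide NN to the narrow NN. This gives a first-order analogue of Lemma~\ref{lem:line}: moving the wide NN along $\delta=(U^{[l]},u^{[l]})_{l\in[L]}$ has the same first-order effect as moving the narrow NN along
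\begin{equation}\label{eq:Q}
Q\delta:=\Big(P_lU^{[l]}E_{l-1},\ P_l\big(U^{[l]}n^{[l-1]}+u^{[l]}\big)\Big)_{l\in[L]} .
\end{equation}

\begin{theorem}\label{thm:gce}
Every general compatible embedding $\T$ is a critical embedding, and $\nabla R_S(\T(\theta))=Q^{\top}\nabla R_S(\theta)$ for all $\theta$.
\end{theorem}

Both statements are proved in Appendix~\ref{app}.

\subsection{Special cases}
A one-step null embedding is obtained by declaring the new neuron null. Take $\alpha=0$ on the weights into or out of it and $\alpha=1$ on all others. Take $\gamma=a=\lambda$ on the new neuron, and $\gamma=0$, $\beta=1$ on the old ones. Conditions \eqref{c1}--\eqref{c3} hold, each sum having at most one term.

A one-step splitting of neuron $s$ in layer $l$ is obtained by setting $\I_l(m_l+1)=s$. Take $\beta^{[l]}_s=1-\lambda$, $\beta^{[l]}_{m_l+1}=\lambda$ and $\beta=1$ elsewhere. In every layer $r$, take $\alpha^{[r]}_{ij}=\beta^{[r-1]}_j$ and $\gamma^{[r]}=a^{[r]}=0$. Then \eqref{c2} is trivial, and \eqref{c1} and \eqref{c3} hold because $\beta$ sums to $1$ over the copies of each neuron.

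Each property in the definition of a critical embedding is preserved under composition. Theorem~\ref{thm:gce} therefore gives the following.

\begin{corollary}
Every $K$-step composition embedding is a critical embedding, for every activation.
\end{corollary}

\section{Conclusion and discussion}
In this work, we derive the Embedding Principle from one fact: along each coordinate line through a padded point, the wide NN represents only functions that the narrow NN represents along a coordinate line through the original point. The data and the loss do not occur in this fact, and the activation enters only through the constants $\sigma(a_j)$. This explains why the principle holds so generally.

The proof also shows where the extra width begins to matter. At least two parameters must move together before a new neuron contributes anything new. For a smooth NN, this is an effect of second or higher order. The theorems of \citet{zhang2022} on Hessians and strict saddles concern such effects. They are separate from the Embedding Principle, and we have not revisited them.

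\appendix
\section{Theoretical details}\label{app}

\begin{lemma*}[Lemma~\ref{lem:matrix} in main text]
A general compatible embedding satisfies the three identities \eqref{eq:matrix}.
\end{lemma*}

\begin{proof}
We compare entries, using \eqref{c1}, \eqref{c2} and \eqref{c3} in turn:
\begin{align*}
(\tilde W^{[l]}E_{l-1})_{is}
&=W^{[l]}_{\I_l(i),s}\sum_{j:\,\I_{l-1}(j)=s}\alpha^{[l]}_{ij}
=W^{[l]}_{\I_l(i),s}\,\mathbf 1\{\I_l(i)\ne0\}=(E_lW^{[l]})_{is},\\
(\tilde W^{[l]}n^{[l-1]}+\tilde b^{[l]})_i
&=\sum_{j:\,\I_{l-1}(j)=0}\alpha^{[l]}_{ij}\,\sigma(a^{[l-1]}_j)+\gamma^{[l]}_i+b^{[l]}_{\I_l(i)}
=(a^{[l]}+E_lb^{[l]})_i,\\
(P_l\tilde W^{[l]})_{kj}
&=W^{[l]}_{k,\I_{l-1}(j)}\sum_{i:\,\I_l(i)=k}\beta^{[l]}_i\alpha^{[l]}_{ij}
=W^{[l]}_{k,\I_{l-1}(j)}\,\beta^{[l-1]}_j=(W^{[l]}P_{l-1})_{kj}.
\end{align*}
In the last equality, both sides are zero if $j$ is null.
\end{proof}

\begin{theorem*}[Theorem~\ref{thm:gce} in main text]
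Every general compatible embedding $\T$ is a critical embedding, and $\nabla R_S(\T(\theta))=Q^{\top}\nabla R_S(\theta)$ for all $\theta$.
\end{theorem*}

\begin{proof}
(i) \emph{Embedding.} The map $\T$ is affine by its definition. Each $E_l$ is injective, since the image of $\I_l$ contains $[m_l]$. Hence the first two identities in \eqref{eq:matrix} determine $\theta$ from $\T(\theta)$.

(ii) \emph{Output and representation.} Suppose that $\tilde f^{[l-1]}=E_{l-1}f^{[l-1]}+n^{[l-1]}$, as is true for $l=1$. The first two identities in \eqref{eq:matrix} give
\[
\tilde p^{[l]}=E_lp^{[l]}+a^{[l]} .
\]
Thus $\tilde p^{[l]}_i=p^{[l]}_{\I_l(i)}$ on effective neurons and $\tilde p^{[l]}_i=a^{[l]}_i$ on null neurons. For $l<L$, applying $\sigma$ gives $\tilde f^{[l]}=E_lf^{[l]}+n^{[l]}$, and the induction continues. So the wide features consist of copies of all the narrow features and of constants. Since $E_L$ is the identity and $a^{[L]}=0$, the outputs agree.

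(iii) \emph{Criticality.} Apply \eqref{eq:dot} to the wide NN at $\T(\theta)$ in the direction $\delta=(U^{[l]},u^{[l]})_{l\in[L]}$, and to the narrow NN at $\theta$ in the direction $Q\delta$. Suppose that $P_{l-1}\dot{\tilde f}^{[l-1]}=\dot f^{[l-1]}$, as is true for $l=1$. By (ii), the third identity in \eqref{eq:matrix}, and \eqref{eq:Q},
\begin{align*}
P_l\dot{\tilde p}^{[l]}
&=P_l\tilde W^{[l]}\dot{\tilde f}^{[l-1]}+P_lU^{[l]}\big(E_{l-1}f^{[l-1]}+n^{[l-1]}\big)+P_lu^{[l]}\\
&=W^{[l]}\dot f^{[l-1]}+\big(P_lU^{[l]}E_{l-1}\big)f^{[l-1]}+P_l\big(U^{[l]}n^{[l-1]}+u^{[l]}\big)
=\dot p^{[l]} .
\end{align*}
Row $s$ of $P_l$ involves only the copies of neuron $s$, and for $l<L$ these all have the same factor $\sigma^{(1)}(p^{[l]}_s)$ in \eqref{eq:dot}. Hence $P_l\dot{\tilde f}^{[l]}=\dot f^{[l]}$, and the induction continues. Since $P_L$ is the identity, $\dot{\tilde p}^{[L]}=\dot p^{[L]}$. As the outputs also agree, \eqref{eq:grad} gives
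\[
\nabla R_S(\T(\theta))^{\top}\delta=\nabla R_S(\theta)^{\top}Q\delta\qquad\text{for all }\delta .
\]
This is the stated identity, and it shows that $\T$ preserves criticality.
\end{proof}

\end{document}
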